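# How Succinct Can a Prediction Be? Instance-Optimal Consistency-Robustness Trade-Offs for Online Knapsack Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a robust online knapsack algorithm loses by receiving a short prediction in place of the complete list of items. With one knapsack it loses nothing: on every instance and at every robustness level, one threshold and one tie-breaking fraction are as good as the list. Within an additive $\varepsilon\,\mathrm{OPT}$, the required length is $\log_2\ln(U/L)+O(1)$ bits. With $m$ knapsacks the required length is $2^{\Theta(m)}$ bits. Every shorter prediction does essentially no better than linear mixing on some instance where the list yields almost the offline optimum.

## 1 Introduction

A learning-augmented algorithm (Lykouris & Vassilvitskii, 2018; Purohit et al., 2018) is judged by its *consistency*, its competitive ratio under a correct prediction, and its *robustness*, its ratio under an arbitrary one. Optimal trade-offs between the two are usually proved for a fixed prediction model. Such a result does not say whether a different model would have done better.

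This matters in the online knapsack problem (OKP), where items with unit values in $[L,U]$ must be accepted or rejected on arrival. The proposed predictions range from one number to a full table of demands. We compare them all with one benchmark, $\mathrm{BEST}_\gamma(I)$. It is the profit that a $\gamma$-competitive algorithm designed for the instance $I$ can guarantee over all arrival orders of $I$. No order-independent prediction can give more.

**Table 1.** Predictions that attain $\mathrm{BEST}_\gamma$. The last two rows fix the accuracy $\varepsilon$ and a trust parameter $\lambda$, with $\varepsilon$ small. The last row also fixes a large $U/L$.

| Setting | Loss | Upper bound | Lower bound |
|---|---|---|---|
| One knapsack | none | one threshold and one fraction (Thm. 4.2) | |
| One knapsack | $\varepsilon\,\mathrm{OPT}$ | $\log_2\ln(U/L)+O(1)$ bits (Thm. 4.3) | $\log_2\ln(U/L)-O(1)$ bits (Thm. 4.3) |
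| $m$ knapsacks | $\varepsilon\,\mathrm{OPT}$ | $2^{O(m)}$ bits (Thm. 5.3) | $2^{\Omega(m)}$ bits (Thm. 5.2) |

**Prior results.** Earlier prediction models fall into two groups; Appendix A.1 discusses further work.

The first group is detailed. Im et al. (2021) predict a range for the total weight at every value. Balseiro et al. (2023) predict the frequency table of the optimal solution over a finite set of values. They attain the optimal trade-off for each table by solving a linear program and switching between protection levels.

The second group is succinct. Daneshvaramoli et al. (2025), our starting point, predict only the *critical value* $\hat v$, the lowest value in the optimal solution. Their algorithm MIX takes a convex combination of a prediction-based algorithm and a worst-case one, and it is nearly Pareto-optimal for that model. However, even a trusted critical value cannot give a worst-case ratio below $2$, while a trusted table gives ratio $1$. They argue through experiments that succinct predictions are nevertheless competitive with detailed ones. This leads to our question:

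*Can a **succinct** prediction be **as good as knowing every item**, at every level of robustness?*

**Contributions.** The answer is yes for one knapsack and no for many.

▶ For one knapsack, our algorithm TH receives a threshold and a tie-breaking fraction. It is always $\gamma$-robust. With the correct prediction it earns exactly $\mathrm{BEST}_\gamma(I)$ in every arrival order (Theorem 4.2). Its guarantee on each instance is therefore at least that of every $\gamma$-robust algorithm in the models above.

▶ We determine, up to an additive constant, how many bits such a prediction needs (Theorem 4.3).

▶ For $m$ knapsacks, robustness makes predictions incompressible. Suppose the robustness target lets linear mixing put weight $\lambda$ on the prediction. For every prediction model with $2^{o(m)}$ bits, there is an instance on which it guarantees at most $(\lambda+\varepsilon)\mathrm{OPT}$, although $\mathrm{BEST}_\gamma\ge(1-\varepsilon)\mathrm{OPT}$ (Theorem 5.2). A length of $2^{O(m)}$ suffices (Theorem 5.3). In contrast, without robustness, $O(m)$ parameters are known to describe a near-optimal allocation rule (Vee et al., 2010; Agrawal et al., 2018).

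## 2 Problem Formulation and Preliminaries

**Online knapsack problem.** The capacity is $1$. Unit values lie in a known compact set $\mathcal V$ with minimum $L>0$ and maximum $U$. This covers both $[L,U]$ and finite sets of fares. When an item $(v,w)$ of unit value $v$ and weight $w$ arrives, the algorithm irrevocably accepts an amount $x\in[0,w]$ and earns $vx$. It is not told when the input ends.

An *input* is a finite sequence of items. Its *instance* records only the total weight at each value. The inputs with instance $I$ are the *orderings* of $I$. The critical value $\hat v$ of a nonempty instance is its lowest value such that the total weight of strictly higher values is below $1$.

**Adversary model.** A randomized fractional algorithm can be replaced by the deterministic one that makes its expected decisions. We therefore consider only deterministic algorithms. Our impossibility results then also hold for randomized algorithms against an oblivious adversary.

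### 2.1 Preliminaries

An algorithm is $\gamma$-competitive if it earns at least $\mathrm{OPT}/\gamma$ on every input. An algorithm with predictions is $\gamma$-robust if it is $\gamma$-competitive under every prediction. We write $\rho=1/\gamma$ and $y^+=\max\{y,0\}$. To *mix* algorithms is to run them separately and take a fixed convex combination of their decisions.

For $s\in(0,U]$, define
$$\bar s=\min\{v\in\mathcal V:v\ge s\},\qquad \alpha=\int_0^U\frac{ds}{\bar s}.$$
The number $\alpha\ge1$ is the optimal ratio without predictions (Zhou et al., 2008; Ball & Queyranne, 2009). It equals $1+\ln(U/L)$ when $\mathcal V=[L,U]$.

For a collection $A$ of items, let $h_A(s)$ be the minimum of $1$ and the weight in $A$ of value at least $s$. Then
$$\mathrm{OPT}(A)=\int_0^U h_A(s)\,ds.$$
Adding $(v,w)$ raises $h_A$ only on $(0,v]$, and by at most $w$. The increase can only shrink when $A$ grows, so $\mathrm{OPT}$ has *diminishing returns*.

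### 2.2 Prediction Models

**Definition 2.1 (Instance-optimal profit).** $\mathrm{BEST}_\gamma(I)$ is the supremum, over $\gamma$-competitive algorithms, of the infimum of the profit over the orderings of $I$.

A $\gamma$-robust algorithm with its prediction fixed is $\gamma$-competitive. Hence $\mathrm{BEST}_\gamma(I)$ bounds the guarantee of every prediction that depends on $I$ but not on the ordering. Critical values and frequency tables are of this kind.

**Definition 2.2 (Prediction length).** A *$b$-bit scheme* is a family of at most $2^b$ algorithms, each $\gamma$-competitive. It is *$\varepsilon$-optimal* if, for every instance $I$, some member earns at least $\mathrm{BEST}_\gamma(I)-\varepsilon\,\mathrm{OPT}(I)$ on every ordering of $I$.

**Definition 2.3 (Threshold prediction).** A pair $(\tau,\beta)\in\mathcal V\times[0,1]$ splits each arriving item into two parts. All weight of value above $\tau$ is *trusted*, and so is a $\beta$ fraction of the first unit of weight of value $\tau$. All other weight is *hedged*.

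The resulting split of $I$ into a trusted instance $T$ and a hedged instance $H$ does not depend on the ordering. With $\mathrm{val}(T)$ denoting the total value of $T$, let
$$P_I(\tau,\beta)=\mathrm{val}(T)+\rho\,\mathrm{OPT}(H).$$
The prediction is *correct* if $P_I(\tau,\beta)=\mathrm{BEST}_\gamma(I)$.

## 3 Characterizing Robust Decisions

We first describe exactly which decisions preserve robustness. A *state* consists of the items $A$ seen so far, the used capacity $z$ and the profit $r$. For $t\ge0$, it defines a line and a concave curve:
$$\ell(t)=r+t(1-z),\qquad \Phi_A(t)=\int_0^U\Big[h_A(s)+(1-h_A(s))\min\{1,t/\bar s\}\Big]ds.$$
The state is *safe* if $\ell(t)\ge\rho\,\Phi_A(t)$ for all $t\ge0$.

**Theorem 3.1.** *Let $\gamma\ge1$.*

1. *An algorithm is $\gamma$-competitive if and only if all states it reaches are safe.*
2. *From a safe state, for any next item, the decisions leading to a safe state form a nonempty closed interval. All of them respect the capacity.*
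3. *The initial state is safe if and only if $\gamma\ge\alpha$.*

*Proof sketch.* A random continuation can make the expected optimum $\Phi_A(t)$ while each unit of free capacity earns at most $t$. Conversely, accepting weight at value $v$ rotates the line about $t=v$, and the new item raises the curve only to the left of $v$. Rotating toward the slope of the curve at $v$ keeps the line above it. See Appendix A.2.1. ∎

## 4 Instance-Optimal Algorithms for One Knapsack

Throughout this section, $\gamma\ge\alpha$.

### 4.1 A Bound for Every Prediction Model

Let $I$ have values $u_1<\dots<u_k$ with weights $W_1,\dots,W_k$, and let $I_i$ be its part of value at most $u_i$. Define $\mathrm{LP}_\gamma(I)$ as the maximum of $\sum_iu_ix_i$ over $0\le x_i\le W_i$, subject to
$$\sum_{j\le i}u_jx_j\ge\rho\,\mathrm{OPT}(I_i)\quad\text{for all }i,\tag{1}$$
$$\sum_i x_i(t-u_i)^+\le t-\rho\,\Phi_\emptyset(t)\quad\text{for all }t\ge0.\tag{2}$$

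**Theorem 4.1.** *When $I$ arrives in increasing order of value, every $\gamma$-competitive algorithm earns at most $\mathrm{LP}_\gamma(I)$.*

*Proof.* Let $x_i$ be the weight accepted at value $u_i$. Competitiveness on prefixes gives (1). Now fix $t$ and let $A$ be the prefix of values at most $t$. Then $\Phi_A(t)=\Phi_\emptyset(t)$ and $\ell(t)=t-\sum_ix_i(t-u_i)^+$. This state is safe, which gives (2). ∎

In particular, the program is feasible, and its maximum is attained by compactness. Letting $t\to\infty$ in (2) gives $\sum_ix_i\le1$. Hence $\rho\,\mathrm{OPT}(I)\le\mathrm{LP}_\gamma(I)\le\mathrm{OPT}(I)$.

### 4.2 Matching the Bound with One Threshold

**TH:** *A trust-or-hedge algorithm.* TH tries to accept all trusted weight, and just enough hedged weight to earn a $\rho$ fraction of the hedged optimum.

> **Algorithm 1 (TH).** *Input:* $\gamma$ and a prediction $(\tau,\beta)$.
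>
> For each item $e=(v_e,w_e)$:
> 1. Let $a_e$ be its trusted weight.
> 2. Let $\Delta_e$ be the amount by which its hedged part raises the optimum of the hedged parts seen so far.
> 3. Propose $y_e=a_e+\rho\Delta_e/v_e$.
> 4. Among the decisions leading to a safe state, take the one closest to $y_e$.

**Theorem 4.2.** *TH is $\gamma$-robust. For every nonempty instance $I$:*

1. *$\mathrm{BEST}_\gamma(I)=\mathrm{LP}_\gamma(I)$, and there is a correct prediction in which $\tau\ge\hat v$ is a value of $I$.*
2. *If $P_I(\tau,\beta)\le\mathrm{BEST}_\gamma(I)$, then TH earns exactly $P_I(\tau,\beta)$ on every ordering of $I$.*

*In particular, with a correct prediction TH earns $\mathrm{BEST}_\gamma(I)$ on every ordering.*

*Proof sketch.* Below any value, the proposals earn no more than an optimal solution of the program does. They therefore satisfy (2). Meanwhile, each proposal at a value above $t$ pays for the increase that its item causes in $\rho\Phi(t)$. So Step 4 never changes a proposal. See Appendix A.2.2. ∎

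By part 2, a prediction that trusts too little loses at most the value of the weight it fails to trust.

**Example.** Let $\mathcal V=[1,U]$, let $\gamma=\alpha\ge2$, and let $I$ consist of $(U/\alpha,1)$ and $(U,1)$. The point $x=(\rho,1-\rho)$ satisfies (1) and (2), so TH earns at least $(1-1/\alpha)U$. At this robustness MIX has trust parameter $0$ and reduces to the algorithm of Zhou et al. (2008). It earns at most $U(1+\ln\alpha)/\alpha$ on the increasing order. The gap is unbounded as $U$ grows.

### 4.3 The Length of the Prediction

As in MIX, we express the robustness target through a trust parameter $\lambda$.

**Theorem 4.3.** *Let $\mathcal V=[L,U]$, $0<\varepsilon<\lambda<1$ and $\gamma=\alpha/(1-\lambda)$. There is an $\varepsilon$-optimal scheme with*
$$\log_2\alpha+2\log_2\frac1{\varepsilon\lambda}+O(1)$$
*bits. Every $\varepsilon$-optimal scheme needs at least $\log_2\alpha-\log_2\frac1{\lambda-\varepsilon}$ bits.*

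The proof, in Appendix A.2.3, rounds $\tau$ and $\beta$ to grids.

## 5 Incompressibility for Multiple Knapsacks

There are now $m$ knapsacks of capacity $1$. An item has a weight $w$ and a nonzero vector of unit values $v\in(\{0\}\cup[1,U])^m$, where $v_j=0$ forbids knapsack $j$. The algorithm places amounts $x_j\ge0$ with $\sum_jx_j\le w$ and earns $\sum_jv_jx_j$. An instance records the total weight of each vector. Definitions 2.1 and 2.2 are unchanged.

The following baseline is standard (Zhou et al., 2008; Sun et al., 2020). Appendix A.2.4 includes a proof for this model.

**Lemma 5.1.** *There is a $(2+\ln U)$-competitive algorithm PD.*

Throughout this section, $\gamma=(2+\ln U)/(1-\lambda)$. Mixing PD with an optimal plan for $I$, with weight $\lambda$ on the plan, is $\gamma$-competitive and earns at least $\lambda\,\mathrm{OPT}(I)$. Short predictions may be unable to improve on this, even when almost all of the optimum is attainable.

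**Theorem 5.2.** *For all $\lambda,\varepsilon\in(0,1)$ there are $\kappa>0$, $U_0$ and $m_0$ such that the following holds for $U\ge U_0$ and $m\ge m_0$. For every $2^{\kappa m}$-bit scheme, there are an instance $I$ and a distribution over its orderings such that:*

1. *$\mathrm{BEST}_\gamma(I)\ge(1-\varepsilon)\,\mathrm{OPT}(I)$;*
2. *every member of the scheme earns at most $(\lambda+\varepsilon)\,\mathrm{OPT}(I)$ in expectation.*

One distribution defeats all members, so choosing the prediction at random does not help.

*Proof sketch.* Nearly all of the optimum comes from filling a set $D$ of knapsacks at value $U$. Robustness forces the algorithm to earn something from cheap items that arrive first. It can do so in a small spare set $C$, provided it knows when each spare knapsack will stop being offered. Otherwise it must use about a $1-\lambda$ fraction of $D$.

The instance contains exponentially many random scenarios for these stopping times. They overlap so little that an algorithm knowing all of them can handle any interleaving. A short prediction cannot describe most of them, and the adversary plays a random one first. See Appendix A.2.5. ∎

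The exponential dependence on $m$ is tight.

**Theorem 5.3.** *For fixed $U$ and $\lambda,\varepsilon\in(0,1)$, there is an $\varepsilon$-optimal scheme with $2^{O(m)}$ bits.*

The prediction is a rounded table of value vectors; see Appendix A.2.6.

## 6 Conclusion

For one knapsack, succinct predictions lose nothing once the critical value is replaced by a threshold adapted to the robustness target. For many knapsacks, no succinct order-independent prediction has this property. Our lower bound uses items that may choose among knapsacks and whose values depend on the choice. The required length remains open for multidimensional knapsack, where items are only accepted or rejected, and for matroid constraints.

## A Appendix

### A.1 Related Work

**Online knapsack and online search.** Several of our ingredients are borrowed. Buying just enough to maintain a ratio is the threat-based rule of El-Yaniv et al. (2001), developed further by Lin et al. (2019). The randomly stopped increasing sequence in Theorem 3.1 is the classical hard input of Zhou et al. (2008). Balseiro et al. (2023) build their program from inputs with two increasing phases, which also underlie (1) and (2). A single scenario in Theorem 5.2 is a nested-set construction in the style of Awerbuch et al. (1993).

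**Learning-augmented algorithms.** Optimality for each individual prediction appears in Balseiro et al. (2023), in Golrezaei et al. (2023) for convex advice with two fare classes, and as a general framework in Li et al. (2025). These works fix the prediction model, whereas we optimize over models. Restricting a learned policy to decisions that preserve a guarantee is a common device (e.g., Li et al., 2023). Elenter et al. (2024) adapt to the observed state in one-way trading.

Short predictions have also been studied for paging (Antoniadis et al., 2023), metrical task systems (Li et al., 2026) and the secretary problem (arXiv:2612.14669). The knapsack advice of Böckenhauer et al. (2014) is trusted and may depend on the arrival order.

### A.2 Proofs

#### A.2.1 Proof of Theorem 3.1

Let $A'$ be $A$ together with an item $(v,w)$, and let $\Delta=\mathrm{OPT}(A')-\mathrm{OPT}(A)\le vw$. Since $\bar s\le v$ for $s\le v$,
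$$0\le\Phi_{A'}(t)-\Phi_A(t)=\int_0^v(h_{A'}-h_A)(s)\,(1-t/\bar s)^+\,ds\le(1-t/v)^+\Delta.\tag{3}$$

*Part 1.* Safety at $t=0$ says $r\ge\rho\,\mathrm{OPT}(A)$, which gives one direction.

Conversely, fix a state reached by a $\gamma$-competitive algorithm, a number $t\ge0$ and an integer $N$. Let $g_1<\dots<g_k=U$ be the distinct numbers among $\overline{jU/N}$ for $j=1,\dots,N$. Draw $M\in\{0,\dots,k\}$ with $\Pr[M\ge j]=\min\{1,t/g_j\}$ for $j\ge1$, and append the items $(g_1,1),\dots,(g_M,1)$.

The decision $x_j$ on the $j$th appended item is the same for all $M\ge j$. So the expected profit is at most $r+t\sum_jx_j\le\ell(t)$.

The expected optimum is the integral defining $\Phi_A(t)$, with $\bar s$ replaced by the least $g_j\ge s$. As $N\to\infty$, this number tends to $\bar s$ at every continuity point of the monotone map $s\mapsto\bar s$, hence almost everywhere. Bounded convergence gives $\ell(t)\ge\rho\Phi_A(t)$.

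*Part 2.* Let $F=\rho\Phi_{A'}$ and let $g$ be a supergradient of $F$ at $v$. By (3), $\ell(t)\ge F(t)$ for $t\ge v$. Let $x$ be the point of $[0,w]$ closest to $1-z-g$. The new line is
$$\ell'(t)=\ell(t)+x(v-t)=\ell(v)+(1-z-x)(t-v).$$

Suppose $t\ge v$. If $x=0$, then $\ell'(t)=\ell(t)\ge F(t)$. Otherwise $1-z-x\ge g$, so $\ell'(t)\ge F(v)+g(t-v)\ge F(t)$.

Suppose $t<v$. If $x=w$, then (3) gives $\ell'(t)\ge\rho\Phi_A(t)+w(v-t)\ge F(t)$. Otherwise $1-z-x\le g$, so again $\ell'(t)\ge F(v)+g(t-v)\ge F(t)$.

A safe decision therefore exists. Each $t$ imposes a linear inequality on $x$, so the safe decisions form a closed interval. Letting $t\to\infty$ shows that every safe state has $z\le1$.

*Part 3.* Initially $\ell(t)=t$. Also $\Phi_\emptyset(t)\le\alpha t$, with equality for $t\le L$. ∎

#### A.2.2 Proof of Theorem 4.2

Robustness follows from Theorem 3.1. The rest follows from two lemmas.

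**Lemma A.1.** *If $P_I(\tau,\beta)\le\mathrm{LP}_\gamma(I)$, then on every ordering of $I$, TH executes all its proposals and earns $P_I(\tau,\beta)$.*

*Proof.* Fix an ordering. The proposals depend only on the input. They satisfy $0\le y_e\le w_e$, because $\Delta_e\le v_e(w_e-a_e)$. The $\Delta_e$ sum to $\mathrm{OPT}(H)$, so $\sum_ev_ey_e=P_I(\tau,\beta)$.

Let $x^*$ be optimal for the program. We claim that, for every $i$,
$$\sum_{e:\,v_e\le u_i}v_ey_e\le\sum_{j\le i}u_jx_j^*.\tag{4}$$

If $u_i<\tau$, all items on the left are hedged. By diminishing returns, their $\Delta_e$ can only increase when the items of value above $u_i$ are deleted. After this deletion they sum to $\mathrm{OPT}(I_i)$. So (4) follows from (1).

If $u_i\ge\tau$, all weight of value above $u_i$ is trusted. The left side of (4) then equals
$$P_I(\tau,\beta)-\sum_{j>i}u_jW_j\ \le\ \mathrm{LP}_\gamma(I)-\sum_{j>i}u_jx_j^*,$$
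and the last expression is the right side of (4).

Now fix $t\ge0$. The function $v\mapsto(t/v-1)^+$ is nonnegative and nonincreasing. Summation by parts with (4), followed by (2), gives
$$\sum_ey_e(t-v_e)^+\le\sum_ix_i^*(t-u_i)^+\le t-\rho\Phi_\emptyset(t).\tag{5}$$

Let $A$ be any prefix of the ordering. Build $A$ by inserting first its hedged parts, in arrival order, and then its trusted parts. Applying (3) to each insertion and using $\rho\le1$,
$$\rho\Phi_A(t)-\rho\Phi_\emptyset(t)\le\sum_{e\in A}(1-t/v_e)^+\rho(\Delta_e+v_ea_e)\le\sum_{e\in A}y_e(v_e-t)^+.\tag{6}$$

If all proposals in $A$ are executed, then (5) and (6) give
$$\ell(t)=t+\sum_{e\in A}y_e(v_e-t)^+-\sum_{e\in A}y_e(t-v_e)^+\ge\rho\Phi_A(t).$$
This state is safe. By induction on the prefix, Step 4 never changes a proposal. ∎

**Lemma A.2.** *There are a value $\tau\ge\hat v$ of $I$ and a fraction $\beta$ with $P_I(\tau,\beta)=\mathrm{LP}_\gamma(I)$.*

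*Proof.* Let $\tau$ run through $u_k,u_{k-1},\dots,\hat v$, and for each let $\beta$ rise from $0$ to $1$. If $u_i>\hat v$, then $W_i<1$, so $(u_i,1)$ and $(u_{i-1},0)$ give the same split. Hence $P_I$ is continuous along this path.

It starts at $\rho\,\mathrm{OPT}(I)$. It ends at no less than $\mathrm{OPT}(I)$, because $(\hat v,1)$ trusts an entire optimal solution. It therefore passes through $\mathrm{LP}_\gamma(I)$. ∎

The lemmas give $\mathrm{BEST}_\gamma(I)\ge\mathrm{LP}_\gamma(I)$, and Theorem 4.1 gives the reverse inequality. Both parts of the theorem follow. ∎

#### A.2.3 Proof of Theorem 4.3

*Upper bound.* Let $\delta=\varepsilon\lambda/6$ and $\gamma'=(1+\delta)^2\gamma$. Round each value $u$ down to a number $u'$ of the form $L(1+\delta)^j$. There are $O(\alpha/\delta)$ such numbers. Let $I'$ be the rounded instance.

Take $x^*$ optimal for $\mathrm{LP}_\gamma(I)$. We claim that $x^*/(1+\delta)$, with equal rounded values merged, is feasible for $\mathrm{LP}_{\gamma'}(I')$. Constraint (1) holds because $u'\ge u/(1+\delta)$. For (2), use $(t-u')^+\le(t-u)^++\delta t$ and $\sum_ix_i^*\le1$:
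$$\sum_i\frac{x_i^*(t-u_i')^+}{1+\delta}\le t-\frac{\rho\,\Phi_\emptyset(t)}{1+\delta}\le t-\frac{\Phi_\emptyset(t)}{\gamma'}.$$
Hence $\mathrm{BEST}_{\gamma'}(I')\ge\mathrm{BEST}_\gamma(I)-2\delta\,\mathrm{OPT}(I)$.

Take a correct prediction for $I'$ and $\gamma'$ as in Theorem 4.2, and round $\beta$ down to a multiple of $\delta$. This does not raise $P_{I'}$, and it lowers it by at most $\delta\,\mathrm{OPT}(I)$. There are $O(\alpha/\delta^2)$ possible rounded predictions.

Run TH with parameter $\gamma'$ on the rounded values. By Theorem 4.2, it earns at least $\mathrm{BEST}_\gamma(I)-3\delta\,\mathrm{OPT}(I)$ on every ordering of $I$. On every input it earns at least $\rho(1+\delta)^{-3}\mathrm{OPT}\ge(1-3\delta)\rho\,\mathrm{OPT}$.

Mix this with an $\alpha$-competitive algorithm, giving the latter weight $\mu=3\delta/\lambda$. We have $1/\alpha\ge(1+\lambda)\rho$ and
$$(1-\mu)(1-3\delta)+\mu(1+\lambda)\ge1,$$
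so the mixture is $\gamma$-competitive. Its total loss is at most $(3\delta+\mu)\mathrm{OPT}(I)\le\varepsilon\,\mathrm{OPT}(I)$.

*Lower bound.* Mixing an $\alpha$-competitive algorithm with an optimal plan for $I$ shows that $\mathrm{BEST}_\gamma(I)\ge\lambda\,\mathrm{OPT}(I)$. So the uniform mixture of an $\varepsilon$-optimal $b$-bit scheme is $2^b/(\lambda-\varepsilon)$-competitive without any prediction. By Theorem 3.1, this ratio is at least $\alpha$. ∎

#### A.2.4 Proof of Lemma 5.1

Let $a=1+\ln U$. Set $p(z)=az$ for $z\le1/a$ and $p(z)=e^{az-1}$ otherwise. Then $p(1)=U$ and $p'=a\max\{1,p\}$. Given loads $z_j$, PD chooses $x\ge0$ with $\sum_jx_j\le w$ to maximize
$$\sum_j\Big(v_jx_j-\int_{z_j}^{z_j+x_j}p\Big).$$

The optimality conditions give a multiplier $\nu\ge0$ with $v_j\le\nu+p(z_j+x_j)$ for all $j$. Equality holds when $x_j>0$, and $\nu>0$ only if $\sum_jx_j=w$. It follows that loads stay at most $1$ and that $w\nu$ is at most the item's profit. It also follows that $\sum_jp(z_j)$ rises by at most $a$ times that profit.

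The multipliers and the final prices are feasible for the dual of the offline problem. Thus $\mathrm{OPT}\le(1+a)\,\mathrm{PD}$. ∎

#### A.2.5 Proof of Theorem 5.2

**Parameters.** Let $\eta=1/\lceil6/\varepsilon\rceil$ and $K=\lceil10/(\lambda\eta^2)\rceil$. Let $n$ be the largest integer with $8^Ke^{\eta nK}\le\eta U$. For large $U$,
$$(1-\eta)(2+\ln U)\le\eta nK\le\ln U.\tag{7}$$
Choose disjoint sets $C$ and $D$ of knapsacks, of sizes $c=\lfloor m/(1+1/\eta)\rfloor$ and $d=c/\eta$. There are *levels* $k=1,\dots,nK$, and level $k$ belongs to *epoch* $i(k)=\lceil k/n\rceil$.

**The instance.** A *scenario* is a random map $\sigma:C\to\{0,\dots,K\}$ with independent coordinates and $\Pr[\sigma(j)\ge i]=8^{-i}$ for $0\le i\le K$. Its level-$k$ item has weight $d$ and unit values
$$v_j=\begin{cases}e^{\eta k}&j\in D,\\ 8^{i(k)}e^{\eta k}&j\in C\text{ and }\sigma(j)\ge i(k),\\ 0&\text{otherwise.}\end{cases}$$
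All these values are at most $\eta U$.

Draw $N=\lfloor\exp(64^{-K}c/32)\rfloor$ independent scenarios $\sigma_1,\dots,\sigma_N$. The instance $I$ consists of all their items and one *top item*. The top item has weight $d$, value $U$ on $D$, and value $0$ elsewhere. Thus
$$Ud\le\mathrm{OPT}(I)\le Ud+\eta Uc=(1+\eta^2)Ud.\tag{8}$$
Ordering number $a$ presents the items of $\sigma_a$ by increasing level, and then all other items. We use the uniform distribution on these $N$ orderings.

**Lemma A.3.** *If $\kappa$ is small enough and $m$ is large enough, in terms of $\lambda$ and $\varepsilon$, then part 2 of the theorem holds with probability above $1/2$.*

*Proof.* Fix a member of the scheme and run it on the items of one scenario $\sigma$, by increasing level. At level $k$, let $q_k$ be the weight it places in $D$. Let $g_k$ be $8^{i(k)}$ times the weight it places in $C$. Put $G(\sigma)=\sum_kg_k$, which lies in $[0,8^Kc]$.

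We first show that $\mathbb E\,G(\sigma)\le c$. Fix $j\in C$ and condition on the other coordinates of $\sigma$. Let $\xi_k$ be the weight placed in $j$ at level $k$ when $\sigma(j)=K$. If $\sigma(j)\ge i(k)$, the first $k$ items are the same as when $\sigma(j)=K$, so the algorithm places $\xi_k$. Otherwise it places nothing in $j$ at that level. The expected contribution of $j$ is therefore
$$\sum_k8^{i(k)}8^{-i(k)}\xi_k=\sum_k\xi_k\le1.$$

By the Chernoff bound, the average of $G(\sigma_1),\dots,G(\sigma_N)$ exceeds $2c$ with probability at most $\exp(-N8^{-K}/3)$. The scheme has at most $2^{2^{\kappa m}}$ members, and $N=2^{\Omega(m)}$. So for small $\kappa$ and large $m$, with probability above $1/2$, this average is at most $2c$ for every member. Assume that this holds.

The profit after level $k$ is $R_k=\sum_{k'\le k}e^{\eta k'}(q_{k'}+g_{k'})$. The level-$k$ item alone can fill $D$, so competitiveness gives $R_k\ge\rho de^{\eta k}$. Summation by parts yields
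$$\sum_k(q_k+g_k)=(1-e^{-\eta})\sum_{k<nK}R_ke^{-\eta k}+R_{nK}e^{-\eta nK}\ge\rho\,d\,nK(1-e^{-\eta}).$$
By (7) and $1-e^{-\eta}\ge\eta(1-\eta)$, the right side is at least $(1-\lambda-2\eta)d$.

Since $2c=2\eta d$, the first scenario played occupies at least $(1-\lambda-4\eta)d$ of $D$ on average over the orderings. The top item therefore earns at most $(\lambda+4\eta)Ud$ on average. All other items together earn at most $\eta U(c+d)\le2\eta Ud$. The total is at most $(\lambda+6\eta)Ud\le(\lambda+\varepsilon)\mathrm{OPT}(I)$. ∎

**Lemma A.4.** *For large $m$, part 1 of the theorem holds with probability above $1/2$.*

*Proof.* For $1\le i\le K$, let $S_i^a=\sigma_a^{-1}(i)$ and $p_i=\Pr[\sigma(j)=i]$. Then $8^ip_i\ge7/8$, $p_i\ge8^{-K}$ and $\sum_{i\ge1}p_i=1/8$. Consider the event that, for all $a,a'$ and all distinct epochs $i,i'$,
$$|S_i^a|\ge p_ic/2,\qquad|S_i^a\cap S_{i'}^{a'}|\le2p_ip_{i'}c.\tag{9}$$
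The intersection is empty when $a=a'$. All the other counts are binomial with mean at least $64^{-K}c$. By Chernoff bounds, (9) fails with probability at most $(NK)^2\exp(-64^{-K}c/8)$, which is below $1/2$ for large $m$.

Assume (9). We build two algorithms $X$ and $Y$ that operate on an arbitrary input $J$.

Call an item of $J$ *listed* if its value vector occurs in $I$, and call it a top item if it has the top item's vector. Every other listed vector determines its level, and we assign it one scenario that produces it. Let $\mathrm{OPT}_D$ be the optimum that uses only listed items and only the knapsacks in $D$. Let $J^-$ be $J$ with $D$ forbidden to the listed items, so that the top items disappear. Then
$$\mathrm{OPT}(J)\le\mathrm{OPT}_D+\mathrm{OPT}(J^-).\tag{10}$$

*Algorithm $X$.* It rejects unlisted items and places top items in $D$ until $D$ is full. At each level it considers only the first $d$ units of listed weight. Suppose a considered piece has weight $w$, level $k$, epoch $i$ and scenario $a$. Then $X$ places $w/(2nd)$ in each knapsack of $S_i^a$ whose current load from epochs other than $i$ is at most $1/2$.

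This uses at most $w$ of the piece, since $c\le d$. One epoch has at most $nd$ considered weight, so it adds at most $1/2$ to any knapsack. At the last placement into a knapsack of $C$, the other epochs contribute at most $1/2$. Hence $X$ is feasible.

By (9), an epoch $i'\ne i$ places total weight at most $\frac12\cdot2p_ip_{i'}c$ in $S_i^a$. All other epochs together place at most $p_ic/8$ there, so they block at most $p_ic/4$ knapsacks. At least $p_ic/4$ remain available, and the piece earns at least
$$\frac{w}{2nd}\cdot\frac{p_ic}{4}\cdot8^ie^{\eta k}\ \ge\ \frac{\eta}{10n}\,we^{\eta k}\ \ge\ \frac\rho\lambda\,we^{\eta k}.$$
The last step uses $K\ge10/(\lambda\eta^2)$ and $\rho\le1/(\eta nK)$, which follows from (7). In particular $\rho/\lambda\le1$.

The set $D$ holds weight at most $d$. So $\mathrm{OPT}_D$ is at most the profit of $X$ from top items, plus the sum of $we^{\eta k}$ over the considered pieces. Therefore
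$$\lambda X(J)\ge\rho\,\mathrm{OPT}_D.$$

*Algorithm $Y$.* It simulates PD on $J^-$ and copies its decisions as far as capacity allows. It also places top items in any free space in $D$. In each knapsack, the weight that $Y$ fails to copy is at most the top weight placed there, and top weight has the maximum value $U$. So $Y$ earns at least as much as PD, and
$$(1-\lambda)Y(J)\ge\rho\,\mathrm{OPT}(J^-).$$

By (10), the mixture $\lambda X+(1-\lambda)Y$ is $\gamma$-competitive. On an ordering of $I$ every item is listed, so both algorithms fill $D$ with top weight alone. The mixture earns at least $Ud$, which by (8) is at least $(1-\varepsilon)\mathrm{OPT}(I)$. ∎

Some choice of scenarios satisfies both lemmas, and this proves the theorem. ∎

#### A.2.6 Proof of Theorem 5.3

One member of the scheme places the first $\lambda$ units of weight in their most valuable knapsacks, and runs PD scaled by $1-\lambda$ on the rest. It is $\gamma$-competitive, and it is optimal when the total weight is at most $\lambda$. All other instances have $\mathrm{OPT}\ge\lambda$.

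**The prediction.** Fix a small $\delta\le1/2$. Two value vectors lie in the same *cell* if they agree after their nonzero entries are rounded down to powers of $1+\delta$. There are $q=2^{O(m)}$ cells. Let $\zeta=\delta/(qU)$, and let $M$ be the least multiple of $\zeta$ that is at least $m/\delta$.

If an instance has weight $w_Q$ in cell $Q$, its *signature* lists $\lfloor\min\{w_Q,M\}/\zeta\rfloor$ for every $Q$. This takes $2^{O(m)}$ bits.

For each signature, choose an instance $I'$ with that signature and a $\gamma$-competitive algorithm $B$. Choose them so that the guarantee of $B$ on $I'$ is within $\delta$ of the supremum of $\mathrm{BEST}_\gamma$ over instances with that signature. Write $w'_Q$ for the cell weights of $I'$. If $w'_Q>M$, set aside weight $w'_Q-M$ of $I'$ as the *surplus* of $Q$.

**The algorithm.** Index the weight arriving in each cell by its cumulative position.

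- Weight in positions $(0,\zeta]$ goes directly to its most valuable knapsack.
- Weight in positions $(\zeta,M]$ is passed to a simulation of $B$. It is replaced by an equal weight of unused non-surplus items of $I'$ from the same cell, while these last.
- Weight beyond position $M$ is rejected.

For each cell with a surplus, draw a uniform position in $(\zeta,M]$. Give the surplus to $B$ immediately after the item covering that position.

For the passed part of each item, the real decision is $1/(1+2\delta)$ times the expected response of $B$, including its response to any surplus that the item triggers.

**Feasibility.** The algorithm $B$ never packs more than $m$ in total. So a passed weight $w$ has expected response at most $w+mw/(M-\zeta)\le(1+2\delta)w$. Each load is at most $q\zeta+1/(1+2\delta)\le1$.

**Robustness.** Values within a cell differ by a factor of at most $1+\delta$, and $M-\zeta\ge m$. So the true optimum is at most the profit from direct placements, plus $1+\delta$ times the optimum of the input given to $B$. The algorithm is therefore $(1+\delta)^2(1+2\delta)\gamma$-competitive.

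**Profit.** Consider an ordering of an instance $I$ with the given signature. Every surplus is delivered, because $w'_Q>M$ implies $w_Q\ge M$. The weight passed in cell $Q$ lies between $\min\{w'_Q,M\}-2\zeta$ and $\min\{w'_Q,M\}$.

So $B$ sees a prefix of an ordering of $I'$, and the missing part is worth at most $2q\zeta U=2\delta$. Hence $B$ earns at least $\mathrm{BEST}_\gamma(I)-3\delta$. The real algorithm keeps a $1-O(\delta)$ fraction of this.

Finally, mix in PD with weight $O(\delta/\lambda)$, as in Appendix A.2.3, to restore the ratio $\gamma$. Since $\mathrm{OPT}(I)\ge\lambda$, the total loss is $O(\delta/\lambda)\,\mathrm{OPT}(I)$. Taking $\delta$ to be a small constant times $\varepsilon\lambda$ completes the proof. ∎
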